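\documentclass{article}
\usepackage{amsfonts}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\def\Var{\mathop{\rm Var}\nolimits}
\def\tr{\mathop{\rm tr}\nolimits}

\begin{document}

\title{A sharp trade-off between higher-order efficiency and variance under misspecification in linear moment models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

This manuscript determines what the higher-order efficiency of empirical likelihood (EL) costs when the moment conditions are false. Schennach (2005, 2007) showed that exponentially tilted empirical likelihood (ETEL) matches the $O(n^{-1})$ bias and $O(n^{-2})$ variance of EL. Given exponential moments, it also retains the root $n$ convergence of exponential tilting (ET) under misspecification. Antoine, Bonnal and Renault (2007), Dovonon (2016) and Ragusa (2011) obtain these two properties for other estimators. All of these results are constructions. We provide sharp lower bounds.

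The bounds are proved in the model $E[y-\theta ]=0$, $E[z]=0$, for estimators that depend on the sample only through its empirical distribution. The \emph{higher-order loss} of an estimator is its squared $O(n^{-1})$ bias plus its bias-corrected $O(n^{-2})$ variance, both measured from those of EL. We write $\ell $ for the worst-case ratio of this loss to that of ET.

\begin{enumerate}
\item \emph{Small misspecification.} Let the data have finite support. Consider any smooth estimator that is efficient when $E[z]=0$ and consistent when $E[y|z]$ is linear. In a homoskedastic linear design with $E[z]$ small, take its excess variance over continuous updating (CU), averaged over the direction of $E[z]$. Let $\kappa $ be the limiting ratio of this excess to that of ET. Then
\[
\sqrt{\ell }+\sqrt{\kappa }\geq 2,
\]
and the Cressie--Read estimators between EL and CU attain equality. In particular, ETEL has at least four times the excess variance of ET.

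\item \emph{Arbitrary misspecification.} Consider estimators that minimize a regular criterion (Section \ref{seccrit}) and are unaffected by the joint estimation of just-identified parameters. Let the worst case in $\ell $ include post-stratified samples. With one overidentifying restriction, each such estimator is dominated by a Cressie--Read estimator. The latter has no larger $\ell $, and no larger variance in any homoskedastic linear design, at any sample size.

\item \emph{Root $n$ convergence.} Take the same class and the same $\ell $, with any number of restrictions. The smallest $\ell $ compatible with root $n$ convergence at all feasible distributions with $\alpha >2$ moments is $(\alpha /(\alpha -2))^{2}$. If only distributions with all exponential moments are considered, it is $1$, and ET is optimal.
\end{enumerate}

The closest earlier work is that of Eguchi (1983) and Lindsay (1994). In parametric models, they trace the second-order loss of a minimum discrepancy estimator to a single curvature constant, which Lindsay relates to sensitivity to outliers. Csisz\'{a}r (1991) derives power divergences from axioms on selection rules. Roy, Basu, Ghosh and Basu (2026) find a frontier between first-order variance and breakdown point for minimum divergence estimators. To our knowledge, no frontier between higher-order efficiency and variance under false moment conditions was known.

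\section{Definitions}

The observations $x_{1},\ldots ,x_{n}$ are i.i.d., their empirical distribution is $P_{n}$, and the model is $E[g(x,\theta )]=0$. A \emph{weight} $r_{i}$ is $n$ times an implied probability.

\subsection{Moment conditions and estimators}

For real $\gamma $, let
\[
\varphi _{\gamma }(r)=\frac{r^{\gamma }-1}{\gamma },\qquad \varphi _{0}(r)=\ln r,\qquad H_{\gamma }(r)=\int_{1}^{r}\varphi _{\gamma }(t)\,dt.
\]
The Cressie--Read estimator CR($\gamma $) minimizes $\sum_{i}H_{\gamma }(r_{i})$ over $\theta $ and $r\geq 0$, subject to $n^{-1}\sum_{i}r_{i}=1$ and $\sum_{i}r_{i}g(x_{i},\theta )=0$. The values $\gamma =-1,0,1$ give EL, ET and CU (with nonnegative weights). ETEL minimizes $-\sum_{i}\ln r_{i}(\theta )$, where $r(\theta )$ denotes the ET weights at $\theta $.

The \emph{calibration model} (Deville and S\"{a}rndal, 1992) is
\[
g(x,\theta )=\left[
\begin{array}{c}
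y-\theta \\
z
\end{array}
\right] ,\qquad y,\theta \in \mathbb{R},\quad z\in \mathbb{R}^{d}.
\]
It is misspecified when $E[z]\neq 0$. A \emph{linear design} is a distribution with
\[
E[y|z]=\theta ^{\ast }+\beta ^{\prime }z,\qquad \Var(y|z)=\sigma ^{2}>0,
\]
whatever the law of $z$. In a linear design, the estimators compared below all have the pseudo-true value $\theta ^{\ast }$. Their variances therefore refer to the same target.

\subsection{Criteria\label{seccrit}}

A \emph{criterion} assigns a value $L(P,g)\in (-\infty ,\infty ]$ to each finitely supported distribution $P$ and each vector of functions $g$. This value depends on $g$ only through the span of its components on the support of $P$. It is $\infty $ if no distribution $Q\ll P$ has $E_{Q}[g]=0$. The associated estimator minimizes $L(P_{n},g(\cdot ,\theta ))$ over $\theta $.

Let $[r]$ be the unit mass at $r$, and let $\nu _{Q}$ be the law of $dQ/dP$ under $P$. The criterion is \emph{regular} if there is a function $F$ of finitely supported laws on $[0,\infty )$ with the following properties.

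\begin{description}
\item[(R1)] If $g$ spans all functions with mean zero under $Q$, then $L(P,g)=F(\nu _{Q})$.

\item[(R2)] For any number of atoms, $F(\sum_{i}p_{i}[r_{i}])$ is $C^{\infty }$ for $p$ in the closed simplex and $r>0$. It is continuous, with values in $(-\infty ,\infty ]$, for $p>0$ and $r\geq 0$. For each $\nu $ supported on $(0,\infty )$, the function
\[
f_{\nu }(r)=\left. \frac{d}{dt}F\left( (1-t)\nu +t[r]\right) \right\vert _{t=0+}
\]
satisfies $f_{\nu }^{\prime \prime }>0$ on $(0,\infty )$.

\item[(R3)] If $0$ is interior to the convex hull of $z_{1},\ldots ,z_{n}$, then $F(n^{-1}\sum_{i}[r_{i}])$ has a unique minimizer $\hat{r}$ subject to
\begin{equation}
r\geq 0,\qquad n^{-1}\sum_{i}r_{i}=1,\qquad \sum_{i}r_{i}z_{i}=0.  \label{feas}
\end{equation}
\end{description}

Schennach (2005, Section 1.2) appends to EL some equations that only define new parameters and leave $\hat{\theta}$ unchanged. We ask for the same property at the level of the moment conditions. A criterion is \emph{invariant} if, for every $P$, every model $g$ and every vector of functions $h$, the two maps
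\[
\theta \mapsto L(P,g(\cdot ,\theta ))\quad \text{and}\quad \theta \mapsto \inf_{\mu }L\left( P,(g(\cdot ,\theta ),h-\mu )\right)
\]
have the same minimizers. In words, estimating $E[h]$ along with $\theta $ does not alter $\hat{\theta}$.

Every minimum empirical discrepancy criterion (Corcoran, 1998) whose discrepancy $H$ is smooth with $H^{\prime \prime }>0$ is regular and invariant, with $F(\nu )=\int H\,d\nu $. In general, $F$ need not be an integral. ETEL is regular, with the same $F$ as EL.

Suppose that $1$, $g(\cdot ,\theta )$ and $h$ together span all functions on the support of $P_{n}$. By (R1),
\begin{equation}
\inf_{\mu }L\left( P_{n},(g(\cdot ,\theta ),h-\mu )\right) =\min \left\{ F(\nu _{Q}):Q\ll P_{n},\ E_{Q}[g(\cdot ,\theta )]=0\right\} .  \label{red}
\end{equation}
The estimator of a regular invariant criterion therefore minimizes the right-hand side. In the calibration model it is
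\begin{equation}
\hat{\theta}_{L}=n^{-1}\sum_{i}\hat{r}_{i}y_{i},  \label{lin}
\end{equation}
with $\hat{r}$ as in (R3). (By uniqueness, equal values of $z_{i}$ receive equal weights.)

\subsection{Other definitions and conventions}

Higher-order comparisons are made with finitely supported data. Let $\pi >0$ be the vector of cell probabilities, $\hat{\pi}$ the vector of frequencies, and $e=\hat{\pi}-\pi $. A \emph{smooth} estimator has the form $T(\hat{\pi})$, where $T$ is bounded, does not depend on $n$, and is $C^{\infty }$ near $\pi $. If $\theta $ is a vector, $T$ refers to any fixed linear combination of its elements. The asymptotic variance of $T$ is $V_{T}(\pi )$.

When a finitely supported model is called correctly specified, the usual conditions are understood. The function $g$ is $C^{\infty }$ in $\theta $. The solution $\theta ^{\ast }$ is unique and interior to the parameter set, which is compact (or $\mathbb{R}$ in the calibration model). The matrix $\Omega =E[gg^{\prime }]$ is nonsingular, and $G=E[\partial g/\partial \theta ^{\prime }]$ has full column rank.

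In a \emph{stratified design}, each observation has a label $s\in \{0,\ldots ,J\}$ with probabilities $p_{j}>0$. Strata $1,\ldots ,J$ are single cells. In stratum $0$, the data have finite support and $E[g(x,\theta )|s=0]=0$ is correctly specified. The estimator is computed from the moment functions
\[
1(s=0)\,g(x,\theta )\quad \text{and}\quad 1(s=j)-q_{j},\quad j=1,\ldots ,J,
\]
where $q>0$ is a given vector of shares that may differ from $p$. This is the situation of a sample post-stratified to external shares. The conditions that identify $\theta $ are true, and the shares carry no information about $\theta $. The case $J=0$ is ordinary correct specification.

\section{Stochastic expansion}

Let $\Gamma _{ab}$ and $\Gamma _{abc}$ be the second and third cumulants of the vector of cell indicators. Subscripts on $T$ denote derivatives, and repeated indices are summed. The $O(n^{-1})$ bias of a smooth estimator is $b_{T}/n$, where $b_{T}=\frac{1}{2}T_{ab}\Gamma _{ab}$. The bias-corrected estimator $T^{c}$ equals $T(\hat{\pi})-b_{T}(\hat{\pi})/n$ for $\hat{\pi}$ near $\pi $, and $T(\hat{\pi})$ otherwise. For efficient estimators, other asymptotically linear corrections give the same $O(n^{-2})$ variance (Hahn, Hughes, Kuersteiner and Newey, 2024).

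The two lemmas of this section are classical in substance (Efron, 1975; Newey and Smith, 2004). We derive the forms that we need.

\subsection{Calculation of the $O(n^{-2})$ variance}

\begin{lemma}
\label{lemvar}For a smooth estimator, $\Var(T^{c})=V_{T}/n+W_{T}/n^{2}+o(n^{-2})$, where $W_{T}=\frac{1}{2}T_{ab}\Gamma _{bc}T_{cd}\Gamma _{da}$.
\end{lemma}

The frequencies leave any neighborhood of $\pi $ with exponentially small probability. Up to a constant and a remainder $O(\Vert e\Vert ^{4}+\Vert e\Vert ^{2}/n)$,
\[
T^{c}=T_{a}e_{a}+\tfrac{1}{2}T_{bc}e_{b}e_{c}+\tfrac{1}{6}T_{bcd}e_{b}e_{c}e_{d}-n^{-1}(\partial _{d}b_{T})e_{d}.
\]
The first term has variance $V_{T}/n$, and the second has variance $W_{T}/n^{2}+O(n^{-3})$. The only other contribution of order $n^{-2}$ is twice the covariance of the first term with the remaining ones. To that order, $n^{2}$ times this covariance is
\[
\tfrac{1}{2}T_{a}T_{bc}\Gamma _{abc}+\tfrac{1}{2}T_{a}\Gamma _{ad}T_{bcd}\Gamma _{bc}-T_{a}\Gamma _{ad}\,\partial _{d}b_{T}.
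\]
It vanishes, because $\partial _{d}b_{T}=\frac{1}{2}T_{bcd}\Gamma _{bc}+\frac{1}{2}T_{bc}\partial _{d}\Gamma _{bc}$ and, in an exponential family, $\Gamma _{ad}\,\partial _{d}\Gamma _{bc}=\Gamma _{abc}$.

\subsection{Calculation of the higher-order loss}

Let the model be correctly specified at $\pi $, and let $T$ have the same value and gradient there as EL. Define
\[
\Lambda _{T}(\pi )=(b_{T}-b_{EL})^{2}+(W_{T}-W_{EL}).
\]
Let $\mathcal{V}=\{a^{\prime }g(\cdot ,\theta ^{\ast }):G^{\prime }a=0\}$. Let $v$ be the projection of $e/\pi $ on $\mathcal{V}$ in $L^{2}(\pi )$, and let $U$ be the Gaussian limit of $\sqrt{n}\,v$.

\begin{lemma}
\label{lemloss}If $T-T_{EL}=D(v)+O(\Vert e\Vert ^{3})$ for a quadratic form $D$, then $\Lambda _{T}=E[D(U)^{2}]$.
\end{lemma}

Take $u\in \mathcal{V}$ and $t$ small. At the distribution $\pi (1+tu)$, the weights $1/(1+tu)$ and the value $\theta ^{\ast }$ solve the first-order conditions of EL. So $T_{EL}$ is constant along this line, and its Hessian vanishes on $\mathcal{V}\times \mathcal{V}$. The Hessian of $T-T_{EL}$ vanishes outside that block.

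In orthonormal coordinates for $e/\pi $, the quantity $b_{T}$ is half the trace of the Hessian and $W_{T}$ is half the sum of its squared entries. Hence $b_{T}-b_{EL}=E[D(U)]$ and $W_{T}-W_{EL}=\Var(D(U))$, which proves the lemma.

Schennach (2005) shows that the linear and quadratic terms in the expansions of ETEL and EL coincide. Thus $\Lambda _{ETEL}=0$.

\section{Variance under small misspecification\label{seclocal}}

Consider the calibration model, with $(y,z)$ in a finite product set and with $z$ taking more than $d+1$ values. Let $\pi _{0}>0$ be a linear design with $E[z]=0$, normalized so that $\Var(z)=I$. For small $\delta \in \mathbb{R}^{d}$,
\[
\pi _{\delta }=\pi _{0}(1+\delta ^{\prime }z)
\]
is a linear design with the same $\theta ^{\ast }$ and with $E[z]=\delta $.

We allow any smooth estimator that has the following two properties in a neighborhood of $\pi _{0}$.

\begin{description}
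\item[(a)] Wherever $E[z]=0$, it has the same value and gradient as EL.

\item[(b)] Wherever $E[y|z]=a+b^{\prime }z$, it has the value $a$.
\end{description}

It need not minimize a criterion, be invariant, or be linear in $y$. The Cressie--Read estimators satisfy (a) and (b), the latter by (\ref{lin}). So does ETEL. Its first-order condition reads $\theta =E[y]-\beta _{Q}^{\prime }E[z]$, where $\beta _{Q}$ is the regression coefficient of $y$ on $z$ under the tilted distribution. When $E[y|z]$ is linear, a tilt in $z$ alone solves this condition.

With $u$ uniform on the unit sphere, define
\[
S_{T}=\liminf_{\rho \rightarrow 0}\rho ^{-4}\,E_{u}\left[ V_{T}(\pi _{\rho u})-V_{CU}(\pi _{\rho u})\right] .
\]

\begin{theorem}
\label{thlocal}In this setting $0<S_{ET}<\infty $. Let $T$ satisfy (a) and (b), and suppose that $\Lambda _{T}\leq \ell \,\Lambda _{ET}$ at every correctly specified distribution near $\pi _{0}$. Then $S_{T}\geq 0$ and
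\[
\sqrt{\ell }+\sqrt{S_{T}/S_{ET}}\geq 2.
\]
For CR($\gamma $), $\Lambda =(1+\gamma )^{2}\Lambda _{ET}$ and $S=(1-\gamma )^{2}S_{ET}$, so equality holds for $-1\leq \gamma \leq 1$.
\end{theorem}

We will show that one matrix-valued function $R_{T}$ controls both quantities. The loss is the squared distance of $R_{T}$ from its value for EL. The excess variance is bounded below by the squared distance of its derivative from the derivative for CU.

\subsection{Calculation of $\Lambda _{T}$}

Write $m=E_{\pi }[z]$. Near $\pi _{0}$, $T_{CU}$ is the intercept in the least squares regression of $y$ on $z$. By (a), $T-T_{CU}$ vanishes together with its gradient on the affine set $\{m=0\}$. Taylor's formula gives
\begin{equation}
T(\pi )-T_{CU}(\pi )=m^{\prime }R_{T}(\pi )\,m  \label{had}
\end{equation}
for a smooth symmetric matrix $R_{T}$, which is uniquely determined on $\{m=0\}$.

Let $\varepsilon $ be the least squares residual, and work near a point where $m=0$ and $\Var(z)=I$. The weights of CR($\gamma $) are
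\[
r=1+\xi +\tfrac{1}{2}(1-\gamma )\xi ^{2}+O(|\xi |^{3}),
\]
where $\xi $ is affine in $z$ and equals $-m^{\prime }z$ to first order. Since $E[r]=1$ and $E[rz]=0$, we have $T_{\gamma }-T_{CU}=E[r\varepsilon ]$. Since $\varepsilon $ is orthogonal to affine functions, it follows that, at such a point,
\begin{equation}
R_{\gamma }=\tfrac{1}{2}(1-\gamma )E[\varepsilon zz^{\prime }].  \label{Rg}
\end{equation}

Here $\mathcal{V}$ is the span of $z$. Define the norm $\Vert R\Vert ^{2}=E[(Z^{\prime }RZ)^{2}]$ with $Z\sim N(0,I)$. Lemma \ref{lemloss} yields
\begin{equation}
\Lambda _{T}=\Vert R_{T}-R_{EL}\Vert ^{2},\qquad \Lambda _{ET}=\tfrac{1}{4}\Vert R_{EL}\Vert ^{2}.  \label{LR}
\end{equation}
For CR($\gamma $) this gives $\Lambda =(1+\gamma )^{2}\Lambda _{ET}$. A linear transformation of $z$ extends the identity to any $\Var(z)$.

\subsection{Calculation of $V_{T}-V_{CU}$}

At $\pi _{\delta }$, the residual is $\varepsilon =y-\theta ^{\ast }-\beta ^{\prime }z$. For a function $k$ of $z$, consider the path
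\[
\pi _{\delta ,t}^{k}=\pi _{\delta }\left( 1+t\,\varepsilon k(z)/\sigma ^{2}\right) .
\]
It leaves the law of $z$ unchanged and adds $tk(z)$ to $E[y|z]$.

Let $\iota $ be the influence function of $T-T_{CU}$ at $\pi _{\delta }$. By (b), $T-T_{CU}$ vanishes along the path when $k$ is affine. So $\iota $ is orthogonal to $\varepsilon k$ for every affine $k$. The influence function of CU has this form, and therefore
\[
V_{T}-V_{CU}=E[\iota ^{2}]\geq 0.
\]

Let $k_{1},k_{2},\ldots $ be an orthonormal basis of the functions of $z$ that are orthogonal to $(1,z)$ in $L^{2}(\pi _{\delta })$, chosen smoothly in $\delta $. The functions $\varepsilon k_{j}/\sigma $ are then orthonormal. By (\ref{had}),
\[
E[\iota \,\varepsilon k_{j}/\sigma ]=\sigma \left. \frac{d}{dt}(T-T_{CU})(\pi _{\delta ,t}^{k_{j}})\right\vert _{t=0}=\sigma \,\delta ^{\prime }A_{j}\delta +O(\Vert \delta \Vert ^{3}),
\]
where $A_{j}$ is the derivative of $R_{T}(\pi _{0,t}^{k_{j}})$ at $t=0$. Bessel's inequality and the identity $E_{u}[(u^{\prime }Au)^{2}]=\Vert A\Vert ^{2}/(d(d+2))$ give
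\begin{equation}
S_{T}\geq \frac{\sigma ^{2}}{d(d+2)}\sum_{j}\Vert A_{j}\Vert ^{2}.  \label{bessel}
\end{equation}
For CR($\gamma $), $\iota =\varepsilon (r_{\gamma }-r_{CU})$ lies in the span of the $\varepsilon k_{j}$, so (\ref{bessel}) is an equality.

\subsection{Proof that $\sqrt{\ell }+\sqrt{S_{T}/S_{ET}}\geq 2$}

The distributions $\pi _{0,t}^{k_{j}}$ are correctly specified and have $\Var(z)=I$. Under them, the least squares residual has conditional mean $tk_{j}(z)$. By (\ref{Rg}), $R_{EL}=tB_{j}$ along this path, where $B_{j}=E[k_{j}zz^{\prime }]$. For CR($\gamma $) we get $A_{j}=\frac{1}{2}(1-\gamma )B_{j}$. Hence its $S$ equals $(1-\gamma )^{2}S_{ET}$, with
\[
S_{ET}=\frac{\sigma ^{2}}{4d(d+2)}\sum_{j}\Vert B_{j}\Vert ^{2}.
\]
If every $B_{j}$ were zero, the affine functions on the support of $z$ would form an algebra that separates points. The support would then have only $d+1$ points. So $S_{ET}>0$.

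For general $T$, the hypothesis and (\ref{LR}) give
\[
\Vert R_{T}(\pi _{0,t}^{k_{j}})-tB_{j}\Vert \leq \tfrac{1}{2}\sqrt{\ell }\,|t|\,\Vert B_{j}\Vert .
\]
Thus $R_{T}(\pi _{0})=0$ and $\Vert A_{j}-B_{j}\Vert \leq \frac{1}{2}\sqrt{\ell }\,\Vert B_{j}\Vert $. If $\ell \leq 4$, the triangle inequality gives $\Vert A_{j}\Vert \geq \frac{1}{2}(2-\sqrt{\ell })\Vert B_{j}\Vert $, and (\ref{bessel}) gives $S_{T}\geq (2-\sqrt{\ell })^{2}S_{ET}$. If $\ell >4$, there is nothing to prove. This establishes Theorem \ref{thlocal}.

\section{Higher-order loss of a criterion\label{secloss}}

In a stratified design, we compute $\Lambda $ relative to the correctly specified moment function $1(s=0)g$. Let $\ell (L)$ be the smallest constant such that, in every stratified design, the estimator of $L$ is smooth, agrees with EL to first order, and has $\Lambda _{L}\leq \ell (L)\Lambda _{ET}$. Set $\ell (L)=\infty $ if there is no such constant.

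Once the shares are imposed, the Cressie--Read and ETEL estimators reduce to the same estimators computed from stratum $0$ alone. For them, $\ell $ is thus the ordinary loss ratio under correct specification. In particular, $\ell (\mathrm{ETEL})=0$.

For a regular criterion, define
\[
\eta (\nu ,r)=2+\frac{rf_{\nu }^{\prime \prime \prime }(r)}{f_{\nu }^{\prime \prime }(r)}.
\]
Suprema of $\eta $ are taken over all $r>0$ and all finitely supported laws $\nu $ on $(0,\infty )$ with mean one. For CR($\gamma $), $\eta \equiv 1+\gamma $.

\begin{proposition}
\label{proploss}Every regular criterion has $\ell (L)\geq \sup \eta ^{2}$. Equality holds if $L$ is invariant.
\end{proposition}

\subsection{Two properties of $F$}

First, if $\nu =\sum_{i}p_{i}[r_{i}]$ with $r>0$, then
\begin{equation}
\partial F/\partial r_{i}=p_{i}f_{\nu }^{\prime }(r_{i}).  \label{grad}
\end{equation}
To see this, split a mass $t\leq p_{i}$ off the atom $r_{i}$. Let $c(t)$ be the derivative of $F$ with respect to the location of that piece, evaluated at $r_{i}$. Moving two pieces together shows, by the chain rule, that $c$ is additive. It is also smooth, so $c(p_{i})=p_{i}c^{\prime }(0)=p_{i}f_{\nu }^{\prime }(r_{i})$.

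Second, \emph{averaging lowers} $F$. Let $\bar{r}>0$ be obtained from $r\geq 0$ by taking $p$-weighted means over the blocks of a partition, and suppose $\bar{r}\neq r$. Let $r^{t}=\bar{r}+t(r-\bar{r})$, with law $\nu _{t}$. For $0<t<1$, (\ref{grad}) gives
\[
\frac{d}{dt}F(\nu _{t})=\sum_{i}p_{i}\left( f_{\nu _{t}}^{\prime }(r_{i}^{t})-f_{\nu _{t}}^{\prime }(\bar{r}_{i})\right) (r_{i}-\bar{r}_{i})>0.
\]
By continuity, $F(\nu _{0})<F(\nu _{1})$.

\subsection{Calculation of $\Lambda _{L}$}

The expansion below adapts that of Lindsay (1994) to a nonadditive $F$ and to unequal shares. Let $L$ be regular and invariant. Let $P$ and $\hat{P}$ be the true and empirical distributions within stratum $0$, and let $\hat{r}_{0}=q_{0}/\hat{p}_{0}$. By (\ref{red}), the estimator minimizes $F(\hat{\nu})$, where
\[
\hat{\nu}=\sum_{j\geq 1}\hat{p}_{j}[q_{j}/\hat{p}_{j}]+\hat{p}_{0}\sum_{i}\hat{P}_{i}\,[\hat{r}_{0}Q_{i}/\hat{P}_{i}],
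\]
over the compact set of pairs $(\theta ,Q)$ with $E_{Q}[g(\cdot ,\theta )]=0$. Since averaging lowers $F$, the unique minimizer at the true frequencies is $(\theta ^{\ast },P)$. By continuity, the minimizers converge to this point as $e\rightarrow 0$.

Near this point, the conditions on $\Omega $ and $G$ make the feasible set a smooth manifold $(\theta (\zeta ),Q(\zeta ))$. Writing $\partial Q_{i}$ for the gradient in $\zeta $, its information matrix $\mathcal{I}=\sum_{i}\partial Q_{i}\,\partial Q_{i}^{\prime }/P_{i}$ is positive definite. Among mean-zero functions, the orthogonal complement of its scores is $\mathcal{V}$. By (\ref{grad}), the first-order condition is
\[
\sum_{i}\partial Q_{i}\,f_{\hat{\nu}}^{\prime }\left( \frac{\hat{r}_{0}}{1+w_{i}}\right) =0,\qquad w_{i}=\frac{\hat{P}_{i}}{Q_{i}}-1.
\]
Since $\sum_{i}\partial Q_{i}=0$, we may subtract $f_{\hat{\nu}}^{\prime }(\hat{r}_{0})$ from each factor. Dividing by $-\hat{r}_{0}f_{\hat{\nu}}^{\prime \prime }(\hat{r}_{0})$ and expanding, we obtain
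\[
\sum_{i}\partial Q_{i}\left\{ w_{i}-\tfrac{1}{2}\eta (\hat{\nu},\hat{r}_{0})w_{i}^{2}+O(|w_{i}|^{3})\right\} =0.
\]
The Jacobian in $\zeta $ at the truth is $-\mathcal{I}$, so the estimator is smooth.

For EL, the term in braces is exactly $w_{i}$, and at the EL solution $w=v+O(\Vert e\Vert ^{2})$. Subtracting the two sets of equations yields
\[
T_{L}-T_{EL}=-\tfrac{1}{2}\eta (\nu ,r_{0})\sum_{i}P_{i}\psi _{i}v_{i}^{2}+O(\Vert e\Vert ^{3}).
\]
Here $\psi $ is the efficient influence function within stratum $0$, $\nu =\sum_{j}p_{j}[q_{j}/p_{j}]$ and $r_{0}=q_{0}/p_{0}$. ET has $\eta =1$, so Lemma \ref{lemloss} gives
\begin{equation}
\Lambda _{L}=\eta (\nu ,r_{0})^{2}\,\Lambda _{ET}.  \label{Leta}
\end{equation}
This shows that $\ell (L)\leq \sup \eta ^{2}$ for invariant criteria.

\subsection{Proof that $\ell (L)\geq \sup \eta ^{2}$}

In stratum $0$, take the calibration model with $z$ uniform on $\{-1,0,1\}$ and $y=z^{2}$. Then $\psi =z^{2}-2/3$ and $E[\psi z^{2}]\neq 0$, so $\Lambda _{ET}>0$. In this design the moment functions and the constant already span all functions of the data. So (\ref{red}), and with it (\ref{Leta}), holds for every regular criterion, invariant or not.

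A suitable choice of $p$ and $q$ produces any pair $(\nu ,r)$ in which $r$ is an atom of $\nu $. If $r$ is not an atom, give it a small mass and rescale the other atoms to keep the mean at one. By (R2), $\eta $ is continuous as that mass tends to zero. This proves Proposition \ref{proploss}.

\section{Variance under arbitrary misspecification\label{secexact}}

\begin{theorem}
\label{thexact}Consider the calibration model with $d=1$. Let $L$ be a regular criterion and let $\gamma =\min \{\sqrt{\ell (L)}-1,1\}$, so that $\ell (\mathrm{CR}(\gamma ))\leq \ell (L)$. In every sample in which the $z_{i}$ take both signs, the weights $\hat{r}$ of (R3) and the weights $r_{\gamma }$ of CR($\gamma $) satisfy
\begin{equation}
\sum_{i}\hat{r}_{i}^{2}\geq \sum_{i}r_{\gamma ,i}^{2}+\sum_{i}(\hat{r}_{i}-r_{\gamma ,i})^{2}.  \label{pyth}
\end{equation}
If $L$ is invariant, then in every linear design, conditionally on any such $z_{1},\ldots ,z_{n}$, both estimators are unbiased for $\theta ^{\ast }$ and
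\begin{equation}
\Var(\hat{\theta}_{L})\geq \Var(\hat{\theta}_{\gamma })+E[(\hat{\theta}_{L}-\hat{\theta}_{\gamma })^{2}].  \label{dom}
\end{equation}
If $L$ is not invariant, (\ref{dom}) still holds in finitely supported linear designs, provided that $\theta $ is estimated jointly with $E[h]$, where $(1,y,z,h)$ spans all functions on the support.
\end{theorem}

The last two statements follow from (\ref{pyth}), (\ref{red}) and (\ref{lin}). Indeed, for weights that depend only on $z_{1},\ldots ,z_{n}$ and satisfy (\ref{feas}), we have $n^{-1}\sum_{i}r_{i}y_{i}-\theta ^{\ast }=n^{-1}\sum_{i}r_{i}\varepsilon _{i}$. It remains to prove (\ref{pyth}). We combine the comparison of curvatures of Pratt (1964) with a sign-change argument in the manner of Karlin and Novikoff (1963).

\subsection{Proof that the transformed weights are convex}

The next lemma holds in any dimension.

\begin{lemma}
\label{lemconv}Let $L$ be regular, with $\sup \eta \leq 1+\gamma $ for some $\gamma \geq -1$, and let $0$ be interior to the convex hull of the $z_{i}$. Then $\hat{r}$ is a limit of positive weights $r$ that satisfy (\ref{feas}) and
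\[
\varphi _{\gamma }(r_{i})=\chi (u^{\prime }z_{i}),\qquad i=1,\ldots ,n.
\]
Here $u$ is a unit vector and $\chi $ is continuous, convex and nondecreasing on $[\min_{i}u^{\prime }z_{i},\max_{i}u^{\prime }z_{i}]$. Both may depend on $r$.
\end{lemma}

For $\omega >0$, let $r$ minimize $F(n^{-1}\sum_{i}[r_{i}])-\omega n^{-1}\sum_{i}\ln r_{i}$ subject to (\ref{feas}). Averaging lowers $F$, so $F\geq F([1])$ and the minimizer is positive. The added term is nonnegative, and positive weights are dense in the feasible set. So every limit point as $\omega \rightarrow 0$ minimizes $F$, and equals $\hat{r}$ by (R3).

Let $\nu =n^{-1}\sum_{i}[r_{i}]$. By (\ref{grad}), there are multipliers $a$ and $\lambda $ with
\[
f_{\nu }^{\prime }(r_{i})-\omega /r_{i}=a+\lambda ^{\prime }z_{i}.
\]
Regard $f_{\nu }^{\prime }(r)-\omega /r$ as a function of $\varphi _{\gamma }(r)$. Its derivative is
\[
r^{1-\gamma }f_{\nu }^{\prime \prime }(r)+\omega r^{-1-\gamma }>0.
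\]
The first term is nonincreasing in $r$, because its elasticity is $\eta -1-\gamma \leq 0$. The second is nonincreasing because $\gamma \geq -1$. The function is therefore strictly increasing and concave, and its inverse is increasing and convex. The lemma follows with $u=\lambda /\Vert \lambda \Vert $. If $\lambda =0$, the weights are constant and any $u$ will do.

\subsection{Proof that $\sum_{i}(\hat{r}_{i}-r_{\gamma ,i})r_{\gamma ,i}\geq 0$}

This inequality is equivalent to (\ref{pyth}). For $\gamma =1$ it holds because $r_{1}$ is the projection of the origin on the convex set (\ref{feas}). For $\gamma <1$, Proposition \ref{proploss} gives $\sup \eta \leq 1+\gamma $, so it is enough to treat the weights $r$ of Lemma \ref{lemconv}. As $d=1$, we can write $\varphi _{\gamma }(r_{i})=\chi (z_{i})$ with $\chi $ convex.

The first-order conditions of CR($\gamma $) give $r_{\gamma ,i}=\tau (l(z_{i}))$ for an affine function $l$. Here $\tau =\varphi _{\gamma }^{-1}$, extended by zero below $-1/\gamma $ when $\gamma >0$. Since $\gamma \leq 1$, the function $\tau \circ l$ is convex on $[\min_{i}z_{i},\max_{i}z_{i}]$.

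The set $I=\{\chi <l\}$ is a relatively open interval. We have $r_{i}<r_{\gamma ,i}$ if $z_{i}\in I$, and $r_{i}\geq r_{\gamma ,i}$ otherwise. If $I$ is empty, then $r=r_{\gamma }$, because the two vectors have the same sum.

If $I$ is not empty, let $c$ be the affine function that agrees with $\tau \circ l$ at the endpoints of $I$. By convexity, $\tau \circ l-c$ is nonpositive on $I$ and nonnegative outside $I$. Hence
\[
\sum_{i}(r_{i}-r_{\gamma ,i})\left( r_{\gamma ,i}-c(z_{i})\right) \geq 0.
\]
Both vectors satisfy (\ref{feas}), so $\sum_{i}(r_{i}-r_{\gamma ,i})c(z_{i})=0$. This completes the proof of Theorem \ref{thexact}.

\subsection{Role of the assumptions}

The proof uses $\eta $ only over the range of the weights. If all $\hat{r}_{i}$ lie in $(1/C,C)$, it is enough to bound the loss in designs whose ratios $q_{j}/p_{j}$ lie in $(1/C,C)$.

The restriction to $d=1$ cannot be removed. Take four distinct positive numbers $t_{i}$ and weights $r_{i}\propto t_{i}^{2}$. Let $z_{i}$ be $(t_{i},t_{i}^{2})^{\prime }$ minus its weighted mean. Both $r^{1/2}$ and $r$ are affine in $z$. So $r$ is the weight vector of both CR($1/2$) and CU, and it uniquely minimizes $\sum_{i}r_{i}^{2}$. But $r^{3/4}$ is not affine in $z$, so CR($3/4$) has a strictly larger sum of squares. The ordering implied by (\ref{pyth}), which holds equally for any larger $\gamma \leq 1$, thus fails for $d=2$.

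\section{Root $n$ convergence\label{secroot}}

Consider the calibration model with any $d\geq 1$. Call a distribution \emph{feasible} if $0$ is interior to the convex hull of the support of $z$. For $2<\alpha <\infty $, let $\mathcal{P}_{\alpha }$ be the set of feasible distributions with $E\Vert (y,z)\Vert ^{\alpha }<\infty $. Let $\mathcal{P}_{\infty }$ be the set of feasible distributions with $E[\exp (t\Vert (y,z)\Vert )]<\infty $ for all $t$. An estimator is \emph{root $n$ convergent} at a distribution if $\hat{\theta}-\theta ^{\circ }=O_{p}(n^{-1/2})$ for some constant $\theta ^{\circ }$.

\begin{theorem}
\label{throot}(i) Let $L$ be regular and invariant with $\sup \eta <1$, as is the case if $\ell (L)<1$. Suppose that $E\Vert z\Vert ^{2}<\infty $, that $E[z]\neq 0$, and that $u^{\prime }z$ is unbounded above for every $u\neq 0$. Then $\hat{\theta}_{L}$ is not root $n$ convergent in any linear design with this law of $z$ and normal errors.

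(ii) Among regular invariant criteria that are root $n$ convergent throughout $\mathcal{P}_{\alpha }$, the minimum of $\ell (L)$ is
\[
\left( \frac{\alpha }{\alpha -2}\right) ^{2}.
\]
For $\mathcal{P}_{\infty }$ the minimum is $1$, and ET attains it.
\end{theorem}

Schennach (2007, Theorem 1) gave the first result of type (i), for EL, and conjectured that it extends to CR($\gamma $) for all $\gamma <0$. Part (i) confirms the conjecture in these designs. Ghosh and Chaudhuri (2019) describe the degenerate weights of EL, and Sueishi (2013) discusses the failure of ET without exponential moments.

\subsection{Calculation of the growth of the weights}

Let $\sup \eta \leq 1+\gamma $ with $\gamma \geq -1$. Let the distribution be feasible, with $E\Vert z\Vert ^{2}<\infty $ and $\Delta =\Vert E[z]\Vert >0$. Fix $C$ and set $m_{1}=E\Vert z\Vert +1$. Choose $\epsilon >0$, and then $M$, so that
\[
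\epsilon ^{2}\leq \min \{\tfrac{1}{2},\tfrac{\Delta }{4}\},\qquad \sqrt{C}\epsilon \leq \min \{\tfrac{1}{2},\tfrac{\Delta }{16}\},\qquad E[(1+\Vert z\Vert ^{2})1(\Vert z\Vert >M)]<\epsilon ^{2}.
\]
With probability approaching one, the sample version of the last inequality holds, the sample mean satisfies $\Vert \bar{z}\Vert \geq \Delta /2$, and $n^{-1}\sum_{i}\Vert z_{i}\Vert \leq m_{1}$. We work on this event.

Let $r$ be as in Lemma \ref{lemconv}, and suppose that $n^{-1}\sum_{i}r_{i}^{2}\leq C$. Let $a$ and $b$ be the smallest and largest weights among the observations with $\Vert z_{i}\Vert \leq M$. The weights average to one, so the Cauchy--Schwarz inequality gives
\[
a(1-\epsilon ^{2})\leq 1\leq b+\sqrt{C}\epsilon .
\]
Thus $a\leq 2$ and $b\geq 1/2$. From $b\bar{z}=n^{-1}\sum_{i}(b-r_{i})z_{i}$, we obtain
\[
b\Delta /2\leq (b-a)m_{1}+b\epsilon ^{2}+\sqrt{C}\epsilon ,
\]
and so $b-a\geq \Delta /(16m_{1})$. Together with $a\leq 2$, this bounds $\varphi _{\gamma }(b)-\varphi _{\gamma }(a)$ below by a positive constant.

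The convex function $\chi $ therefore rises by at least this constant between two points of $[-M,M]$. Consequently, for a constant $c>0$ that depends neither on $n$ nor on $r$,
\begin{equation}
\varphi _{\gamma }(r_{i})\geq \varphi _{\gamma }(1/2)+c\,(u^{\prime }z_{i}-M)\qquad \text{whenever }u^{\prime }z_{i}>M.  \label{grow}
\end{equation}

\subsection{Proof of the lower bounds}

Let $y=\theta ^{\ast }+\beta ^{\prime }z+\sigma (z)\xi $, where $\xi $ is standard normal and independent of $z$. By (\ref{lin}), conditionally on the $z_{i}$, the variable $\sqrt{n}(\hat{\theta}_{L}-\theta ^{\ast })$ is normal with variance
\[
\Sigma _{n}=n^{-1}\sum_{i}\hat{r}_{i}^{2}\sigma ^{2}(z_{i}).
\]
If $\Sigma _{n}\rightarrow \infty $ in probability, root $n$ convergence fails for every $\theta ^{\circ }$. We may assume $\sigma (z)\geq 1$. If $\Sigma _{n}<C$, then weights $r$ of Lemma \ref{lemconv} close enough to $\hat{r}$ satisfy $n^{-1}\sum_{i}r_{i}^{2}\sigma ^{2}(z_{i})\leq C$, and hence (\ref{grow}). For each $C$, we show that this has probability tending to zero.

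For (i), take $\gamma \in \lbrack -1,0)$ with $\sup \eta \leq 1+\gamma $. Then $\varphi _{\gamma }<1/|\gamma |$. On the other hand, $\min_{\Vert u\Vert =1}\max_{i}u^{\prime }z_{i}\rightarrow \infty $ almost surely, because the convex hull of the support is $\mathbb{R}^{d}$. This contradicts (\ref{grow}) for large $n$. Taking $z$ normal with nonzero mean also gives the lower bound for $\mathcal{P}_{\infty }$.

For (ii) with $\alpha <\infty $, suppose that $\ell (L)<(\alpha /(\alpha -2))^{2}$. Then $\sup \eta \leq 1+\gamma $ for some $0<\gamma <2/(\alpha -2)$, and $\alpha ^{\prime }=2+2/\gamma $ exceeds $\alpha $. Let $z$ be a nonzero constant plus a spherically symmetric vector whose norm exceeds $t\geq 1$ with probability $t^{-\alpha ^{\prime }}$. Let $\sigma ^{2}(z)=1+\Vert z\Vert ^{2}$. This distribution belongs to $\mathcal{P}_{\alpha }$.

By (\ref{grow}), $r_{i}^{\gamma }\geq \gamma c\,(u^{\prime }z_{i}-M)_{+}$. Therefore
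\[
n^{-1}\sum_{i}r_{i}^{2}\sigma ^{2}(z_{i})\geq (\gamma c)^{2/\gamma }\min_{\Vert u\Vert =1}n^{-1}\sum_{i}(u^{\prime }z_{i}-M)_{+}^{\alpha ^{\prime }}.
\]
The summands have infinite mean for every $u$. After truncation at a level $K$, their sample means converge uniformly in $u$. The truncated expectations are continuous in $u$ and increase to infinity with $K$, so they do so uniformly on the sphere. The right-hand side thus diverges, as required.

\subsection{Proof that the bounds are attained}

For $\alpha <\infty $, let $\gamma =2/(\alpha -2)$ and use the discrepancy $H=H_{-1}+H_{\gamma }$. Then $r^{2}H^{\prime \prime }(r)=1+r^{1+\gamma }$, so that
\[
\eta =(1+\gamma )\frac{r^{1+\gamma }}{1+r^{1+\gamma }},\qquad \ell =(1+\gamma )^{2}=\left( \frac{\alpha }{\alpha -2}\right) ^{2}.
\]
The derivative $H^{\prime }$ maps $(0,\infty )$ onto $\mathbb{R}$. Its inverse $\tau $ is smooth and satisfies, for a constant $C$,
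\[
0<\tau (t)\leq C(1+|t|)^{1/\gamma },\qquad 0<\tau ^{\prime }(t)\leq C(1+|t|)^{(1/\gamma -1)_{+}}.
\]
With $Z=(1,z^{\prime })^{\prime }$, the weights are $\hat{r}_{i}=\tau (\hat{\zeta}^{\prime }Z_{i})$. Here $\hat{\zeta}$ minimizes $n^{-1}\sum_{i}H^{\ast }(\zeta ^{\prime }Z_{i})-\zeta _{1}$, and $H^{\ast }$ is the convex conjugate of $H$.

On $\mathcal{P}_{\alpha }$, the population objective is finite and strictly convex. Its limiting slope in a direction $a\neq 0$ is $+\infty $ if $a^{\prime }Z>0$ with positive probability. Otherwise the slope is $-a_{1}$, which is positive by feasibility. So the objective has a unique minimizer $\zeta ^{\circ }$, and $\hat{\zeta}\rightarrow \zeta ^{\circ }$ by convexity.

The pair $(\hat{\zeta},\hat{\theta})$ solves the just-identified system with moment functions
\[
\tau (\zeta ^{\prime }Z)-1,\qquad \tau (\zeta ^{\prime }Z)z,\qquad \tau (\zeta ^{\prime }Z)y-\theta .
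\]
These have finite variances, since $2+2/\gamma =\alpha $. Their derivatives are locally dominated by an integrable function. The Jacobian is nonsingular because $E[\tau ^{\prime }(\zeta ^{\circ \prime }Z)ZZ^{\prime }]$ is positive definite. Hence $\hat{\theta}$ is root $n$ asymptotically normal.

The same argument with $\tau =\exp $ applies to ET on $\mathcal{P}_{\infty }$. This proves Theorem \ref{throot}.

\section{Conclusion}

In the calibration model, the following bounds hold.

For smooth estimators on a finite support that satisfy (a) and (b),
\[
\sqrt{\ell }+\sqrt{S_{T}/S_{ET}}\geq 2,
\]
with equality for CR($\gamma $), $-1\leq \gamma \leq 1$ (see Section \ref{seclocal}). Every such estimator with the higher-order properties of EL has $S_{T}\geq 4S_{ET}=S_{EL}$. To leading order, none of them is less variable than EL under small misspecification.

For regular invariant criteria and one overidentifying restriction,
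\[
\Var(\hat{\theta}_{L})\geq \Var(\hat{\theta}_{\gamma })+E[(\hat{\theta}_{L}-\hat{\theta}_{\gamma })^{2}],\qquad \gamma =\min \{\sqrt{\ell (L)}-1,1\},
\]
conditionally on the $z_{i}$ in every linear design (see Section \ref{secexact}).

For regular invariant criteria, root $n$ convergence on $\mathcal{P}_{\alpha }$ requires
\[
\ell (L)\geq \left( \frac{\alpha }{\alpha -2}\right) ^{2},
\]
and this bound is attained (see Section \ref{secroot}). It equals the loss of CU at $\alpha =4$ and the loss of ET at $\alpha =\infty $.

The known constructions avoid the last two bounds in identifiable ways. ETEL is not invariant: by (\ref{red}), estimating the cell probabilities along with $\theta $ turns it into EL. The discrepancies of Ragusa (2011) have $\eta =0$ at $r=1$ but not at all $r$, so by (\ref{Leta}) they lose their higher-order efficiency under post-stratification. The three-step estimator of Antoine, Bonnal and Renault (2007) is not defined by a criterion of this kind. The first bound requires none of these three properties.

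\section*{References}

\begin{description}
\item Antoine, B., H. Bonnal and E. Renault (2007). On the efficient use of the informational content of estimating equations: implied probabilities and Euclidean empirical likelihood. \emph{J. Econometrics} 138, 461--487.

\item Corcoran, S. A. (1998). Bartlett adjustment of empirical discrepancy statistics. \emph{Biometrika} 85, 967--972.

\item Csisz\'{a}r, I. (1991). Why least squares and maximum entropy? An axiomatic approach to inference for linear inverse problems. \emph{Ann. Statist.} 19, 2032--2066.

\item Deville, J.-C. and C.-E. S\"{a}rndal (1992). Calibration estimators in survey sampling. \emph{J. Amer. Statist. Assoc.} 87, 376--382.

\item Dovonon, P. (2016). Large sample properties of the three-step Euclidean likelihood estimators under model misspecification. \emph{Econometric Rev.} 35, 465--514.

\item Efron, B. (1975). Defining the curvature of a statistical problem (with applications to second order efficiency). \emph{Ann. Statist.} 3, 1189--1242.

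\item Eguchi, S. (1983). Second order efficiency of minimum contrast estimators in a curved exponential family. \emph{Ann. Statist.} 11, 793--803.

\item Ghosh, S. and S. Chaudhuri (2019). Maximum likelihood under constraints: degeneracies and random critical points. arXiv:1910.01396.

\item Hahn, J., D. W. Hughes, G. Kuersteiner and W. K. Newey (2024). Efficient bias correction for cross-section and panel data. arXiv:2207.09943.

\item Karlin, S. and A. Novikoff (1963). Generalized convex inequalities. \emph{Pacific J. Math.} 13, 1251--1279.

\item Lindsay, B. G. (1994). Efficiency versus robustness: the case for minimum Hellinger distance and related methods. \emph{Ann. Statist.} 22, 1081--1114.

\item Newey, W. K. and R. J. Smith (2004). Higher order properties of GMM and generalized empirical likelihood estimators. \emph{Econometrica} 72, 219--255.

\item Pratt, J. W. (1964). Risk aversion in the small and in the large. \emph{Econometrica} 32, 122--136.

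\item Ragusa, G. (2011). Minimum divergence, generalized empirical likelihoods, and higher order expansions. \emph{Econometric Rev.} 30, 406--456.

\item Roy, S., S. Basu, A. Ghosh and A. Basu (2026). Universally optimal robustness-efficiency tradeoffs for a general class of minimum divergence estimators. arXiv:2607.04343.

\item Schennach, S. M. (2005). Accompanying document to ``Point estimation with exponentially tilted empirical likelihood''. arXiv preprint, December 2005.

\item Schennach, S. M. (2007). Point estimation with exponentially tilted empirical likelihood. \emph{Ann. Statist.} 35, 634--672.

\item Sueishi, N. (2013). Identification problem of the exponential tilting estimator under misspecification. \emph{Econom. Lett.} 118, 509--511.
\end{description}

\end{document}
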